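# The Sample Complexity of Learning Ex-BMDPs from Diverse Action-Free Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Video of an agent shows the features it controls together with background processes that it does not. For the Exogenous Block MDP (Ex-BMDP) model, Levine, Stone and Zhang (2025) proved that their algorithm CRAFT separates the two without action labels, given data from two agents that behave differently at every latent state. We determine how much data this task needs. Under their assumptions, $\mathcal O\big(H\ln(H|\Phi|/\delta)/(\eta\alpha^2\nu'\epsilon)\big)$ trajectories suffice. Here $H$ is the horizon, $\Phi$ the encoder class, $\alpha$ the gap between the policies, $\eta$ the balance between the datasets, $\nu'$ the state coverage, $\epsilon$ the error and $\delta$ the failure probability. This halves CRAFT's exponents of $H$, $\eta$, $\alpha$, $\nu'$ and $\epsilon$. It also removes the dependence on transition coverage and a term quadratic in the number of states. We prove a lower bound that matches up to a universal constant when $|\Phi|\ge H^2$ and $\delta\geq 1/|\Phi|$, so linear dependence on the horizon is necessary. Our algorithm also works under a weaker diversity assumption, which lets the agents behave identically at most states.

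## 1 Introduction

Recordings of robots and people are plentiful, but they seldom include actions. One would like to use them to learn an encoder that maps each observation to a small controllable state. The obstacle is temporally correlated noise. Misra et al. (2024) showed that in the Ex-BMDP model of Efroni et al. (2022), action-free data do not in general reveal which features are controllable.

Levine et al. (2025) found a way around this obstacle: noise evolves in the same way for every agent, so differences between two agents' datasets must come from the controllable state. Their main theorem guarantees that CRAFT succeeds with

$$
\tilde{\mathcal O}\left(\frac{H^2\big(\ln(|\Phi|/\delta)+N^2\big)}{\nu^2\eta^2\alpha^4}\max\left\{\frac1{\nu^2},\frac1{\nu'^2\epsilon^2}\right\}\right) \tag{1}
$$

trajectories. Here $N$ bounds the number of latent states per step, and $\nu$ is the frequency of the rarest latent transition. (They state the requirement per transition, which is $\nu$ times (1).) To our knowledge, this is still the best guarantee for the setting, and no lower bound was known.

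In this work, we introduce **T**ournament-based **R**epresentations from **A**gent **C**omparisons on **E**dges, or **TRACE**. Under the same assumptions, it needs only

$$
\mathcal O\left(\frac{H\ln(H|\Phi|/\delta)}{\eta\,\alpha^2\,\nu'\,\epsilon}\right) \tag{2}
$$

trajectories. We show that this rate is optimal, using an environment with five latent states per step and Markovian policies.

We also address a limitation raised by Levine et al.: the agents need not differ at every state. It is enough that each state can be *entered* through a transition that the agents' behavior singles out.

## 2 Background

### 2.1 General Notation

We write $[N]=\{1,\dots,N\}$. For distributions on a finite set, $d(p,q)=\|\sqrt p-\sqrt q\|_2\le\sqrt2$ is the unnormalized Hellinger distance.

### 2.2 Ex-BMDP Framework

An episode has $H\ge2$ steps. The controllable state $s_h$ lies in a finite set $\mathcal S_h$. It starts from a fixed $s_1$, and each action determines the next state. An exogenous state $e_h$ follows a Markov chain that actions do not affect. The observation $x_h$ is drawn from a distribution that depends on $(s_h,e_h)$, and an unknown encoder recovers $s_h=\phi_h^*(x_h)$.

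Let $Q_s$ be the law of $x_h$ when $s_h=s$, averaged over the noise. An encoder $\phi_h$ is **$\epsilon$-accurate** if some injective map $\sigma$ from $\mathcal S_h$ to its labels satisfies

$$
\Pr_{x\sim Q_s}\big(\phi_h(x)=\sigma(s)\big)\ge1-\epsilon\qquad\text{for every }s\in\mathcal S_h.
$$

This is the criterion of Levine et al. (2025).

### 2.3 Action-Free, Offline Setting

The learner receives $n$ observation sequences. Sequence $i$ comes with the identity $y_i\in[K]$ of the agent that produced it, where $K\ge2$.

An **edge** is a pair $c=(s,s')\in\mathcal S_h\times\mathcal S_{h+1}$ that some trajectory traverses. Distinct edges leaving the same state are **siblings**. Let $n_s$ and $n_c$ count the trajectories through $s$ and $c$. The **profile** $p_c$ is the empirical distribution of $y_i$ among the trajectories through $c$.

### 2.4 Technical Assumptions: Data Collection Method

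We use the noise-independence assumption of Levine et al. (2025). Given all agent identities and all controllable state sequences, the exogenous chains and the observations follow the model, independently across trajectories. The state sequences themselves may be arbitrary. In particular, the policies need not be Markovian or fixed across episodes.

### 2.5 Technical Assumptions: Coverage, Policy Diversity, and Realizability

**Coverage.** Every state satisfies $n_s\ge\nu'n$.

**Realizability.** We are given finite classes $\Phi_h\ni\phi_h^*$ of encoders with values in $[N]$. We write $|\Phi|=\max_h|\Phi_h|$.

**Diversity.** Fix $\gamma,\lambda\in(0,1]$ and $m\ge0$. An edge $c$ is **distinctive** if $d(p_c,p_{c'})\ge\gamma$ for every sibling $c'$ with $n_{c'}>m$. We assume that every state $s'$ after the first step satisfies

$$
\sum_{\text{distinctive }c\text{ entering }s'}n_c\ \ge\ \lambda\, n_{s'}. \tag{3}
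$$

The parameter $m$ exempts rarely observed siblings, and it may be zero.

By comparison, the **CRAFT conditions** are that $K=2$, that $\Phi_h$ contains every relabeling of $\phi_h^*$, and that every possible transition $c$ and each of its siblings $c'$ satisfy

$$
n_c\ge\nu n,\qquad \min\{p_c(1),p_c(2)\}\ge\eta,\qquad \left|\ln\frac{p_c(1)}{p_c(2)}-\ln\frac{p_{c'}(1)}{p_{c'}(2)}\right|\ge\alpha. \tag{4}
$$

As in CRAFT, we replace $\alpha$ by $\min(1,\alpha)$.

Under (4), every edge is distinctive with $\gamma=\alpha\sqrt\eta/4$ (Appendix A). Condition (3) asks for much less. For example, suppose each step has one hub state whose outgoing edges are distinctive and supply a $\lambda$ fraction of the visits to each next state. Then (3) holds even if the agents behave identically everywhere else.

## 3 Method

### 3.1 Intuition: A Single Transition

Consider an edge $c=(s,s')$, and let $P_c$ be the law of its observation pair $(x,x')$. Suppose an encoder $\phi$ usually gives state $s$ the label $u$. For any next-step encoder $\phi'$ and label $v$,

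$$
Q_{s'}(\phi'\ne v)\ \le\ Q_s(\phi\ne u)+P_c\big(\phi(x)=u,\ \phi'(x')\ne v\big). \tag{5}
$$

Now predict the agent from a table indexed by $(\phi(x),\phi'(x'))$. If $(u,v)$ is the only entry in its row that is close to $p_c$, then the last event in (5) is a prediction error. The new encoding error is therefore at most the old one plus a prediction error.

The old error has coefficient one. Errors add across steps, and the multiplicative growth that Levine et al. describe for recursive classifiers does not occur. For the prediction errors to stay small, however, we cannot fix $\phi$ before choosing $\phi'$. TRACE therefore chooses all encoders jointly.

Inequality (5) also involves only edges that enter $s'$, of which there are at most $N$. Averaging over them by frequency lets us dispense with $\nu$, and pay for $N$ table entries instead of $N^2$. The learner does not know which trajectories visit $s'$, so it runs its tests on every set of trajectories that some encoder maps to a single label.

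### 3.2 TRACE: High-Level Description of Method

TRACE splits the trajectories at random into a training half and a test half. For each pair of consecutive encoders, it builds a table of profiles from the training half. It may discard the least populated entries in each row, at a penalty.

On the test half, each table receives a cost that measures how badly it loses to rival tables. Each table must also pass two checks:

1. Enough observations must fall in entries that are separated from the rest of their row. Together with a low cost, this prevents an encoder from splitting a state according to noise.
2. No encoder may divide a label into parts with different distributions of predecessors. This prevents an encoder from merging two states.

A shortest-path computation then returns the cheapest sequence of encoders. Appendix B gives the full algorithm.

### 3.3 Guarantees

Define

$$
L=\ln(6H|\Phi|^2/\delta)+N(2K+\ln N),\qquad \bar L=L+\gamma^2Nm.
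$$

**Theorem 3.1.** *Let $\epsilon,\delta\in(0,1)$. Assume noise independence, coverage, realizability and (3). If*

$$
n\ \ge\ \frac{2^{37}H\bar L}{\gamma^2\,\nu'\,\lambda\min(\epsilon,\lambda)}, \tag{6}
$$

*then with probability at least $1-\delta$, all encoders returned by TRACE are $\epsilon$-accurate. TRACE does not need to know $\epsilon$, $\nu'$ or $m$.*

**Corollary 3.2.** *Under the CRAFT conditions, the number of trajectories in (2) suffices, with a universal constant. The condition $n_c\ge\nu n$ can be dropped.*

**Theorem 3.3.** *There are universal constants $c_0,M_0>0$ with the following property. Let $H\ge3$, $M\ge\max(H^2,M_0)$ and $\alpha,\eta,\nu',\epsilon\in(0,1/128]$. There are encoder classes with $|\Phi|\le M$ and a sample size*

$$
n\ \ge\ c_0\,\frac{H\ln M}{\eta\,\alpha^2\,\nu'\,\epsilon}
$$

*at which every learner fails on some instance. That is, with probability greater than $1/3$, the CRAFT conditions hold with $\nu=\nu'$ and the learner's encoder for step $H$ is not $\epsilon$-accurate. The instance has at most five states per step and two Markovian agents, each supplying $n/2$ i.i.d. trajectories.*

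In this parameter range, for $1/|\Phi|\le\delta\le1/3$ and every $\nu\le\nu'$, the minimax sample complexity under the CRAFT conditions is therefore

$$
\Theta\left(\frac{H\ln|\Phi|}{\eta\,\alpha^2\,\nu'\,\epsilon}\right).
$$

The proofs are in Appendix C.

## 4 A Hard Toy Environment

We now describe the instances behind Theorem 3.3. In a small fraction of episodes, noise scrambles the observation at one step, and afterwards it may swap the appearance of the states. To detect the swap, the learner must first unscramble some step. Each step has its own key, and only about a $1/H$ share of the affected episodes bear on that key.

**States and policies.** For $h\ge2$, let $\mathcal S_h=\mathbb F_4\cup\{\bot\}$, where $\mathbb F_4=\{0,1,\omega,\omega+1\}$ is the field with four elements. We call $\mathbb F_4$ the core. The first action selects any state. In the core, an action selects any core state. The state $\bot$ is absorbing. Define $f(s_1)=1$ and

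| $s$ | $0$ | $1$ | $\omega$ | $\omega+1$ |
|---|---|---|---|---|
| $f(s)$ | $2$ | $-2$ | $-1$ | $1$ |
| $g(s)$ | $1$ | $-1$ | $2$ | $-2$ |

On $\mathbb F_4$, these functions satisfy

$$
\textstyle\sum f=\sum g=\sum fg=0,\qquad f(s+1)=-f(s),\qquad g(s+1)=-g(s). \tag{7}
$$

Agent 2 enters the core with probability $64\nu'$, and then picks every core state uniformly. Agent 1 enters the core with probability $512\eta\nu'$. Given that it does, it moves from $s$ to $s'$ with probability $\frac14(1+3\alpha f(s)g(s'))$ at every step, including the first.

**Noise and observations.** The exogenous state $e=(t,\mathbf u)$ is constant within an episode. With probability $3\epsilon$, $t$ is uniform on $\{2,\dots,H-1\}$, and otherwise $t=\infty$. Independently, $\mathbf u$ is uniform on $\mathbb F_4^k$, where $k$ is the largest integer with $240\cdot4^k\le M$.

An instance is specified by a bit $\theta\in\{0,1\}\subset\mathbb F_4$ and keys $w_2,\dots,w_{H-1}\in\mathbb F_4^k$. The observation is $x_h=(e,z_h)$. Outside the core, $z_h=s_h$. In the core,

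$$
z_h=\begin{cases}s_h,&h<t,\\ s_h+\langle w_h,\mathbf u\rangle,&h=t,\\ s_h+\theta,&h>t.\end{cases}
$$

The true encoder at step $h$ depends only on $\theta$ and $w_h$. Let $\Phi_h$ contain all of these encoders and their relabelings, so that $|\Phi_h|\le2\cdot4^k\cdot5!\le M$. The indicators of one fixed label provide the auxiliary binary classifiers that CRAFT assumes.

## 5 Related Works

**Action-free learning from several agents.** The setting, and the idea of telling successor states apart by predicting the agent from consecutive observations, are due to Levine et al. (2025). Our hard instance builds on the XOR distractor in their experiment. Rudolph et al. (2026) develop agent prediction into a practical objective, CARDPol. They show that its population minimizers retain the controllable state, but they give no sample complexity and no guarantee that noise is discarded. Schur (2026) studies the identifiability of latent actions from diverse demonstrators.

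**Learning in Block MDPs and Ex-BMDPs.** Efroni et al. (2022) learn Ex-BMDPs online, using actions. Our second check rests on the fact that an observation says no more about the previous latent state than its own latent state does. Du et al. (2019) use this fact for Block MDPs.

**Statistical tools.** Selecting hypotheses by pairwise tests is classical (Devroye and Lugosi, 2001). We use the test statistic of Suresh (2020), and Lemma C.1 is an exponential-moment form of his robustness analysis. Rates of order $1/\epsilon$ are familiar from classification under a margin condition (Massart and Nédélec, 2006). Our lower bound uses the second-moment method for mixtures (Ingster and Suslina, 2003).

## 6 Discussion and Limitations

Our results concern sample complexity. TRACE compares all pairs of tables, so it needs enumeration or a min-max oracle, whereas CRAFT uses loss-minimization oracles. We have not optimized the constants, and we report no experiments.

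The lower bound does not cover $|\Phi|<H^2$, and it does not settle the dependence on very small $\delta$. We do not claim that the dependence of Theorem 3.1 on $\lambda$, $K$ or $m$ is optimal. Finally, we still assume a fixed initial state and policies that ignore the noise.

## Appendix A: Hypothesis Classes and the CRAFT Conditions

**Lemma A.1.** *Assume the CRAFT conditions, except possibly $n_c\geq\nu n$. Then (3) holds with $\gamma=\alpha\sqrt\eta/4$, $\lambda=1$ and $m=0$. Moreover, we may take $L=\mathcal O(\ln(H|\Phi|/\delta))$.*

*Proof.* Write a profile as $(\sin^2\vartheta,\cos^2\vartheta)$ with $\vartheta\in(0,\pi/2)$. Its log-odds has derivative $2/(\sin\vartheta\cos\vartheta)$, which is at most $\sqrt{8/\eta}$ when both coordinates are at least $\eta$. Siblings therefore satisfy $|\vartheta-\vartheta'|\ge\alpha\sqrt{\eta/8}$. Their Hellinger distance is

$$
2\sin(|\vartheta-\vartheta'|/2)\ge0.9\,|\vartheta-\vartheta'|\ge\alpha\sqrt\eta/4.
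$$

For the second claim, let $N$ be the largest integer with $N!\le|\Phi|$. Since $\Phi_h$ contains all relabelings of $\phi_h^*$, we have $|\mathcal S_h|\le N$. Delete the encoders that take more than $N$ values, and rename the values of the others to lie in $[N]$. This preserves realizability. Finally, $N\ln N\le2\ln|\Phi|$ and $N\le1+\log_2|\Phi|$. ∎

## Appendix B: Algorithm

Let $\beta=\lambda/100$, and let $\Phi_1$ consist of one constant encoder. For distributions $p,q$ on $[K]$, define

$$
T_{p,q}(y)=\frac{q(y)-p(y)}{q(y)+p(y)},\qquad\text{with }0/0=0.
$$

**Algorithm 1 (TRACE).** Assign each trajectory to the training half or the test half by an independent fair coin. For each $h\in[H-1]$, write $(x_i,x_i')$ for the observations of trajectory $i$ at steps $h$ and $h+1$, and carry out Steps 1–5.

1. **Tables.** A pair $\psi=(\phi,\phi')\in\Phi_h\times\Phi_{h+1}$ places $(x,x')$ in the *cell* $(\phi(x),\phi'(x'))$, which lies in *row* $\phi(x)$. Let $q_\psi(u,v)$ be the empirical distribution of agents among the training trajectories in cell $(u,v)$, or the uniform distribution if there are none. Write $q_\psi(x,x')$ for the entry of the cell containing $(x,x')$.

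2. **Candidates.** A *candidate*, also written $\psi$, is such a pair together with cutoffs $j_1,\dots,j_N\in\{0,\dots,N\}$. In row $u$, it *keeps* the $j_u$ cells with the most training trajectories, breaking ties by index, and *drops* the rest. A kept cell is *isolated* if its entry is at distance at least $\gamma/2$ from the entry of every other kept cell in its row.

3. **Probes.** A *probe* of $\tilde\phi'\in\Phi_{h+1}$ is a set $J=\{\text{test }i:\tilde\phi'(x_i')=\tilde v\}$, where $\tilde v\in[N]$.

4. **Costs.** For a candidate $\psi$ and a rival pair $\tilde\psi=(\tilde\phi,\tilde\phi')$, let
$$
\ell_{\psi,\tilde\psi}(x,x',y)=\tfrac1{16}T_{q_\psi(x,x'),\,q_{\tilde\psi}(x,x')}(y)+\gamma^2\,\mathbf 1[\psi\text{ drops the cell of }(x,x')].
$$
Let $\mathrm{cost}(\psi)$ be the least $a\ge0$ such that, for every rival $\tilde\psi$ and every probe $J$ of $\tilde\phi'$,
$$
\sum_{i\in J}\ell_{\psi,\tilde\psi}(x_i,x_i',y_i)\le a|J|+L. \tag{8}
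$$

5. **Checks.** For $R\subseteq[N]$, let $\pi(R\mid v)$ be the fraction of the test trajectories with $\phi'(x_i')=v$ that have $\phi(x_i)\in R$, or zero if there are none. The candidate is *admissible* if, for every probe $J$ of every encoder in $\Phi_{h+1}$, every $v$ and every $R$,
$$
\#\{i\in J:\text{the cell of }(x_i,x_i')\text{ is isolated}\}\ge(\lambda/4-\beta)|J|-L/\beta, \tag{9}
$$
$$
\Big|\sum_{i\in J:\ \phi'(x_i')=v}\big(\mathbf 1[\phi(x_i)\in R]-\pi(R\mid v)\big)\Big|\le\beta|J|+L/\beta. \tag{10}
$$

**Output.** Give each pair the least cost among its admissible candidates, or $\infty$ if it has none. By dynamic programming, return the sequence $\phi_1,\dots,\phi_H$ whose consecutive pairs have the least total cost.

## Appendix C: Proofs

### C.1 Preliminary Note

Until Section C.4, we assume the hypotheses of Theorem 3.1 and condition on all agent identities and controllable state sequences. The trajectories are then independent. On an edge $c=(s,s')$, the observation pair has a law $P_c$ that depends only on $c$, with marginals $Q_s$ and $Q_{s'}$. We identify each state with its label under the true encoder.

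Let $\rho=2^{12}\bar L/(\nu'n)$. By (6),

$$
\nu'n\ge\frac{2^{37}\bar L}{\gamma^2\lambda^2},\qquad \rho\le\frac{\gamma^2\lambda\min(\epsilon,\lambda)}{2^{25}H}\le\gamma^2\beta. \tag{11}
$$

Fix a step $h$. Let $t_c$ and $t_{s'}$ count the test trajectories through an edge $c$ and a state $s'\in\mathcal S_{h+1}$. Let $\hat p_c$ and $r_c$ be the training and test profiles of $c$, taken to be uniform when the half has no trajectory through $c$. Put $\kappa_c=d(\hat p_c,r_c)$. These quantities depend only on the split.

Define a law $\mathbb P_{s'}$ as follows. Draw an edge $c=(s,s')$ entering $s'$ with probability $t_c/t_{s'}$. Then draw $(x,x')\sim P_c$ and $y\sim r_c$ independently. Since $x'\sim Q_{s'}$ for each such edge,

$$
x'\text{ is independent of }c\text{ under }\mathbb P_{s'}. \tag{12}
$$

### C.2 Concentration Lemmas

**Lemma C.1.** *For any distributions $p,q,r$ on $[K]$,*

$$
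\mathbb E_{y\sim r}\,e^{T_{p,q}(y)/16}\le\exp\left(\frac{d(p,r)^2}{2}-\frac{d(q,r)^2}{256}\right).
$$

*Proof.* Write $T=T_{p,q}$, $\kappa=d(p,r)$ and $\Delta=\sum_y(q-p)^2/(p+q)$. Then $\mathbb E_pT^2\le\Delta$. Writing $p=\frac{p+q}2-\frac{q-p}2$ gives $\mathbb E_pT=-\Delta/2$.

Write $\sqrt r=\sqrt p+\zeta$, so that $\|\zeta\|_2=\kappa$. By Cauchy–Schwarz and $|T|\le1$,

$$
\mathbb E_rT\le-\frac\Delta2+2\kappa\sqrt\Delta+\kappa^2\le-\frac\Delta4+5\kappa^2,\qquad \mathbb E_rT^2\le2\Delta+2\kappa^2.
$$

Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbb E_re^{T/16}\le1-\Delta/128+41\kappa^2/128$. To finish, use $\Delta\ge d(p,q)^2\ge d(q,r)^2/2-\kappa^2$. ∎

The next lemma chooses cutoffs for the true encoders.

**Lemma C.2.** *With probability at least $1-\delta/(6H)$ over the split, there is a candidate $\psi^*$ with encoders $(\phi_h^*,\phi_{h+1}^*)$, determined by the split, that has the following properties. Call an edge **large** if $\psi^*$ keeps it, and **small** otherwise. For every $s'\in\mathcal S_{h+1}$:*

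- *(a) $t_{s'}\ge n_{s'}/3\ge L/\beta^2$.*
- *(b) Every large edge has $n_c>m$ and $d(r_c,p_c)<\gamma/4$. Every large distinctive edge is isolated.*
- *(c) $\mathbb E_{s'}\big[\kappa_c^2+\gamma^2\mathbf 1[c\text{ is small}]\big]\le\rho$.*
- *(d) $\mathbb P_{s'}(c\text{ is large and distinctive})\ge\lambda/4$.*

*Proof.* Fix an edge $c$. Let $a_y=n_cp_c(y)$, and let $\xi_y$ be agent $y$'s training count on $c$ minus its test count. Define

$$
Z_c=\sum_{y:\,a_y>0}\xi_y^2/a_y.
$$

Each $\xi_y$ is a sum of $a_y$ independent signs. For a standard Gaussian $G$,

$$
\mathbb Ee^{\xi_y^2/(4a_y)}=\mathbb Ee^{G\xi_y/\sqrt{2a_y}}\le\mathbb Ee^{G^2/4}=\sqrt2.
$$

Hence $\mathbb Ee^{Z_c/4}\le2^{K/2}$.

Let $Z_s$ be the largest $Z_c$ among the edges leaving $s$. These variables are independent across $s\in\mathcal S_h$, so $\mathbb E\exp(\sum_sZ_s/4)\le(N2^{K/2})^N$. By Markov's inequality, $\sum_sZ_s\le4L$ with probability at least $1-\delta/(6H)$. Assume this event. The edges entering $s'$ leave distinct states, so their values $Z_c$ sum to at most $4L$.

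We next show that

$$
|2t_c-n_c|\le\sqrt{n_cZ_c},\qquad \max\{d(\hat p_c,p_c),\,d(r_c,p_c)\}\le2\sqrt{Z_c/n_c}. \tag{13}
$$

The first bound is Cauchy–Schwarz. For the second, $|\sqrt{a_y\pm\xi_y}-\sqrt{a_y}|\le|\xi_y|/\sqrt{a_y}$. The vector with entries $\sqrt{(a_y\pm\xi_y)/n_c}$ is therefore within $\sqrt{Z_c/n_c}$ of the unit vector $\sqrt{p_c}$. Normalizing it gives $\sqrt{\hat p_c}$ or $\sqrt{r_c}$, and moves it by at most the same amount. If the vector is zero, then $Z_c=n_c$ and the bound is trivial.

Let $\psi^*$ keep exactly the cells in row $s$ whose training count exceeds

$$
m_s=m+64Z_s/\gamma^2,
$$

and keep nothing in rows that are not states.

(a) By (13) and Cauchy–Schwarz, $n_{s'}-2t_{s'}\le\sqrt{4Ln_{s'}}$. Both inequalities now follow from (11).

(b) A large edge has $n_c>m_s$, so both distances in (13) are below $\gamma/4$. If it is also distinctive, the triangle inequality puts $\hat p_c$ at distance at least $\gamma/2$ from $\hat p_{c'}$ for every large sibling $c'$.

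(c) A small edge leaving $s$ has $n_c-2m_s\le\sqrt{n_cZ_c}\le(n_c+Z_c)/2$. Hence $n_c\le4m_s+Z_c\le5m_s$. The small edges entering $s'$ thus carry at most

$$
5\sum_sm_s\le1280\bar L/\gamma^2
$$

trajectories. Also, $t_c\kappa_c^2\le16Z_c$ by (13). The expectation in (c) is therefore at most $(64L+1280\bar L)/t_{s'}\le\rho$.

(d) By (11), the small edges entering $s'$ carry at most $\lambda n_{s'}/4$ trajectories. By (3), the large distinctive edges carry at least $3\lambda n_{s'}/4$. Each has $t_c\ge n_c/3$ by (13), so their test counts sum to at least $\lambda n_{s'}/4\ge\lambda t_{s'}/4$. ∎

For a candidate $\psi$, call $(c,x,x')$ a **miss** if $\psi$ drops the cell of $(x,x')$ or if $d(q_\psi(x,x'),r_c)\ge\gamma/4$. Define

$$
b(\psi)=2^{13}\big(\mathrm{cost}(\psi)+2\rho\big)/\gamma^2.
$$

**Lemma C.3.** *With probability at least $1-\delta/H$, the conclusions of Lemma C.2 hold together with the following.*

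- *(a) The candidate $\psi^*$ is admissible, and $\mathrm{cost}(\psi^*)\le4\rho$.*
- *(b) For every candidate $\psi$ and state $s'$, $\mathbb P_{s'}(\text{miss})\le b(\psi)$.*
- *(c) For every candidate and state $s'$, consider the event that the cell is isolated, and the events $\{\phi(x)\in R,\ \phi'(x')=v\}$. The frequency of each among the test trajectories through $s'$ is within $\beta$ of its $\mathbb P_{s'}$-probability.*

*Proof.* Condition on a split as in Lemma C.2 and on the training observations. This fixes all tables and candidates.

For any fixed bounded function $F(x,x',y)$, independence and $z\le e^{z-1}$ give

$$
\mathbb E\exp\Big(\sum_{\text{test }i}F(x_i,x_i',y_i)\Big)\le\exp\Big(\sum_{\text{test }i}\big(\mathbb Ee^{F(x_i,x_i',y_i)}-1\big)\Big)=\exp\Big(\sum_{s'}t_{s'}\big(\mathbb E_{s'}e^F-1\big)\Big).
$$

By Markov's inequality, except with probability $e^{-L}$,

$$
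\sum_{\text{test }i}F(x_i,x_i',y_i)\le L+\sum_{s'}t_{s'}\big(\mathbb E_{s'}e^F-1\big). \tag{14}
$$

Applying this to $\mathbf 1[\tilde\phi'(x')=\tilde v]\,F$ gives, for a fixed probe $J$ and with the same failure probability,

$$
\mathbb E_{s'}[e^F\mid x']\le1\text{ for all }s'\quad\Longrightarrow\quad\sum_{i\in J}F(x_i,x_i',y_i)\le L. \tag{15}
$$

*The cost of $\psi^*$.* Fix a rival, and write $\ell=\ell_{\psi^*,\tilde\psi}$. On edge $c$, the candidate $\psi^*$ predicts $\hat p_c$. Put $a_c=\kappa_c^2/2+\gamma^2\mathbf 1[c\text{ is small}]$, which lies in $[0,2]$. Lemma C.1 gives

$$
\mathbb E_{s'}[e^\ell\mid c,x,x']\le e^{a_c}\le1+4a_c.
$$

By (12) and Lemma C.2(c), $\mathbb E_{s'}[e^\ell\mid x']\le e^{4\rho}$. Applying (15) to $F=\ell-4\rho$ proves (8) with $a=4\rho$.

*Check (9) for $\psi^*$.* Take $F=\beta(\lambda/4-\mathbf 1[c\text{ is isolated}])-\beta^2$, noting that $(x,x')$ determines $c$. The term in parentheses has nonpositive mean by Lemma C.2(b,d), and it is independent of $x'$ by (12). Hoeffding's lemma gives the premise of (15), whose conclusion is (9).

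*Check (10) for $\psi^*$.* Take

$$
F=\pm\beta\,\mathbf 1[\phi_{h+1}^*(x')=v]\big(\mathbf 1[\phi_h^*(x)\in R]-\pi(R\mid v)\big)-\beta^2.
$$

Under $\mathbb P_v$, the term in parentheses has mean zero and is independent of $x'$, so Hoeffding's lemma applies again. Under every other $\mathbb P_{s'}$, we have $F\le0$. Thus (15) gives (10).

*Part (b).* Take the true pair as the rival of $\psi$, and write $\ell=\ell_{\psi,\psi^*}$. Since $-T_{q,p}=T_{p,q}$, Lemma C.1 gives

$$
\mathbb E_{s'}[e^{-\ell}\mid c,x,x']\le\exp\left(\frac{\kappa_c^2}2-\frac{\gamma^2}{2^{12}}\mathbf 1[\text{miss}]\right)\le1+\kappa_c^2-\frac{\gamma^2}{2^{13}}\mathbf 1[\text{miss}].
$$

Let $J$ be the set of test trajectories through $s'$. It is a probe of $\phi_{h+1}^*$. Combining (8) with (14) for $F=-\ell\,\mathbf 1[\phi_{h+1}^*(x')=s']$ yields

$$
-t_{s'}\,\mathrm{cost}(\psi)-L\ \le\ -\sum_{i\in J}\ell(x_i,x_i',y_i)\ \le\ L+t_{s'}\left(\rho-\frac{\gamma^2}{2^{13}}\mathbb P_{s'}(\text{miss})\right).
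$$

Since $2L/t_{s'}\le\rho$, this proves (b).

*Part (c).* By Hoeffding's inequality and Lemma C.2(a), each estimate fails with probability at most $2e^{-2\beta^2t_{s'}}\le e^{-L}$.

*Union bound.* There are at most $|\Phi|^2(N+1)^N$ candidates. Each of the five families above has at most

$$
2N^22^N(N+1)^N|\Phi|^2\le|\Phi|^2N^Ne^{2KN}
$$

events, so it fails with probability at most $\delta/(6H)$. Adding the failure probability of Lemma C.2 completes the proof. ∎

### C.3 Main Proof of Theorem 3.1

We first prove the inductive step.

**Lemma C.4.** *Assume the conclusions of Lemma C.3. Let $\psi$ be an admissible candidate with encoders $(\phi,\phi')$, and let $b=b(\psi)$. If $\phi$ is $\epsilon_1$-accurate and $\epsilon_2:=\epsilon_1+5b/\lambda\le\beta$, then $\phi'$ is $\epsilon_2$-accurate.*

*Proof.* Let $\sigma$ be the injective map that witnesses the accuracy of $\phi$. Let $\sigma'(s')$ be a most likely value of $\phi'$ under $Q_{s'}$. Note that $\epsilon_1,b\le\beta$.

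*Each state has a dominant label.* Fix $s'$, and apply (9) to the test trajectories through $s'$. By Lemma C.2(a), at least a $\lambda/4-2\beta$ fraction of them lie in isolated cells. Let $E$ be the event that the cell is isolated, that there is no miss, and that $\phi(x)=\sigma(s)$, where $c=(s,s')$. By Lemma C.3(b,c),

$$
\mathbb P_{s'}(E)\ge\lambda/4-3\beta-b-\epsilon_1\ge\lambda/5.
$$

Call an edge entering $s'$ *anchored* if $E$ has positive probability on it. The anchored edges have total $\mathbb P_{s'}$-probability at least $\lambda/5$.

For an anchored edge $c=(s,s')$, some isolated cell $(\sigma(s),v_c)$ has an entry at distance less than $\gamma/4$ from $r_c$. By isolation, no other kept cell in that row does. Hence on this edge, every pair with $\phi(x)=\sigma(s)$ and $\phi'(x')\ne v_c$ is a miss. Inequality (5) gives

$$
Q_{s'}\big(\phi'\ne\sigma'(s')\big)\le Q_{s'}(\phi'\ne v_c)\le\epsilon_1+P_c(\text{miss}).
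$$

Averaging over the anchored edges, with weights proportional to $t_c$, bounds the left side by $\epsilon_1+5b/\lambda=\epsilon_2$.

*Distinct states have distinct labels.* Suppose that $\sigma'(s')=\sigma'(s'')=v$ with $s'\ne s''$. Let $D$ be the event that all of the following hold:

- the edge $c$ is large;
- there is no miss;
- $\phi(x)=\sigma(s)$, where $s$ is the state that $c$ leaves;
- $\phi'(x')=v$.

Under both $\mathbb P_{s'}$ and $\mathbb P_{s''}$, each condition fails with probability at most $\beta$. For the first, this follows from Lemma C.2(c) and (11).

Let $R$ be the set of labels $\sigma(s)$ such that $(s,s')$ is a distinctive edge on which $D$ has positive probability. By Lemma C.2(d),

$$
\mathbb P_{s'}\big(\phi(x)\in R,\ \phi'(x')=v\big)\ge\lambda/4-4\beta=21\beta. \tag{16}
$$

We claim that $\mathbb P_{s''}(D,\ \phi(x)\in R)=0$. Otherwise, since $\sigma$ is injective, there is a state $s$ such that $D$ has positive probability on both $(s,s')$ and $(s,s'')$, and $(s,s')$ is distinctive. Both edges are large. The single entry $q_\psi(\sigma(s),v)$ is at distance less than $\gamma/4$ from both of their test profiles. Lemma C.2(b) then gives $d(p_{(s,s')},p_{(s,s'')})<\gamma$ and $n_{(s,s'')}>m$, which contradicts distinctiveness. Therefore

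$$
\mathbb P_{s''}\big(\phi(x)\in R,\ \phi'(x')=v\big)\le4\beta. \tag{17}
$$

Now apply (10) to the test trajectories through $\bar s\in\{s',s''\}$, and divide by $t_{\bar s}\ge L/\beta^2$. Using Lemma C.3(c) for the sets $R$ and $[N]$, we obtain

$$
\big|\mathbb P_{\bar s}\big(\phi(x)\in R,\ \phi'(x')=v\big)-\pi(R\mid v)\,\mathbb P_{\bar s}\big(\phi'(x')=v\big)\big|\le4\beta.
$$

Since $\mathbb P_{\bar s}(\phi'(x')=v)\ge1-\beta$, the probabilities in (16) and (17) are both within $5\beta$ of $\pi(R\mid v)$. But they differ by at least $17\beta$. This contradiction shows that $\sigma'$ is injective. ∎

**Proof of Theorem 3.1.** With probability at least $1-\delta$, Lemma C.3 holds at every step. The true encoders then form an admissible sequence of total cost at most $4H\rho$. The sequence returned by TRACE therefore has admissible candidates $\psi_1,\dots,\psi_{H-1}$ of total cost at most $4H\rho$. By (11),

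$$
\frac5\lambda\sum_hb(\psi_h)\le\frac{30\cdot2^{13}H\rho}{\gamma^2\lambda}\le\frac{30}{2^{12}}\min(\epsilon,\lambda)\le\min(\epsilon,\beta).
$$

The encoder $\phi_1$ is $0$-accurate. By induction with Lemma C.4, each $\phi_h$ is $\big(\frac5\lambda\sum_{j<h}b(\psi_j)\big)$-accurate, and hence $\epsilon$-accurate. ∎

Corollary 3.2 follows from Theorem 3.1 and Lemma A.1.

### C.4 Proof of Theorem 3.3

We use the instances of Section 4. Let $c_0=2\cdot10^{-7}$ and $X=H\ln M/(\eta\alpha^2\nu'\epsilon)$. Since $c_0X\ge2$, we can choose an even integer $n\in[c_0X,2c_0X]$. Throughout, $M_0$ is a sufficiently large universal constant.

**Lemma C.5.** *In every instance, (4) holds with $\nu=\nu'$, with probability at least $0.95$.*

*Proof.* Agent 2's expected count on each possible transition is at least $2\nu'n$.

Given that agent 1 enters the core, its state at step 2 has probabilities $\frac14(1+3\alpha g(s))\in[\frac3{16},\frac5{16}]$. By (7), its state is uniform at all later steps. Also, $1+3\alpha f(s)g(s')\in[\frac12,\frac32]$. The ratio of agent 1's expected count to agent 2's therefore lies in $[3\eta,15\eta]$ for transitions ending in the core. It lies in $[1,2]$ for transitions ending in $\bot$.

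For two siblings ending in the core, the logarithms of these ratios differ by at least

$$
\tfrac23\cdot3\alpha\,|f(s)|\,|g(s')-g(s'')|\ge2\alpha.
$$

If one sibling ends in $\bot$, they differ by at least $\ln(128/15)\ge2\alpha$. Hence (4) holds whenever each agent's count on each transition is within a factor $e^{\alpha/4}$ of its mean.

There are at most $34H$ such counts. Each is binomial, with mean at least $6\eta\nu'n$. A Chernoff bound with relative deviation $\alpha/5$ bounds the failure probability by

$$
68H\exp(-6\eta\nu'n\alpha^2/75)\le68H\,M^{-10c_0H}.
$$

For $M\ge M_0$, this is at most $0.05$ for every $H$. ∎

**Lemma C.6.** *No encoder for step $H$ is $\epsilon$-accurate for both $\theta=0$ and $\theta=1$.*

*Proof.* At step $H$, a core state $s$ is observed as $(e,\ s+\theta\mathbf 1[t<\infty])$, whatever the keys. Suppose an encoder is accurate for both values of $\theta$, with injective maps $\sigma_0$ and $\sigma_1$. The events $t=\infty$ and $t<\infty$ each have probability greater than $2\epsilon$.

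When $t=\infty$, state $0$ has the same observation under both values of $\theta$. This forces $\sigma_1(0)=\sigma_0(0)$. When $t<\infty$, state $0$ under $\theta=1$ has the same observation as state $1$ under $\theta=0$. This forces $\sigma_1(0)=\sigma_0(1)$. Hence $\sigma_0$ is not injective, a contradiction. ∎

**Lemma C.7.** *Let $\mathbf P_\theta$ be the law of the whole dataset when the keys are drawn independently and uniformly. Then $\mathrm{TV}(\mathbf P_0,\mathbf P_1)\le0.1$.*

*Proof.* Call a trajectory *informative* if it belongs to agent 1, enters the core and has $t<\infty$. This event is observable, and its probability does not depend on $(\theta,w)$. Neither does the law of the other trajectories. In particular, agent 2's core observations $z_h$ are independent and uniform given $e$.

For an informative trajectory, the probability of $z_{2:H}$ given $e$ is

$$
\prod_{h=1}^{H-1}\tfrac14\big(1+3\alpha f(s_h)g(s_{h+1})\big),
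$$

where the $s_h$ are the decoded states. By the sign symmetry in (7), every factor with $h\notin\{t-1,t\}$ equals $\frac14(1+3\alpha f(z_h)g(z_{h+1}))$.

Define a reference law $\mathbf Q$ by replacing the two remaining factors with $1/4$. This law does not depend on $(\theta,w)$. The likelihood ratio of an informative trajectory with respect to it is

$$
\Lambda_w=\big(1+3\alpha f(z_{t-1})g(S_w)\big)\big(1+3\alpha f(S_w)g(z_{t+1}+\theta)\big),\qquad S_w=z_t+\langle w_t,\mathbf u\rangle.
$$

For all other trajectories, $\Lambda_w=1$.

Under $\mathbf Q$, condition on a trajectory being informative and on $t$. Then $z_{t-1}$, $z_t$, $z_{t+1}$ and $\mathbf u$ are independent, and the last three are uniform. Consider two key sequences $w$ and $w'$.

- If $w_t\ne w_t'$, then $S_w$ and $S_{w'}$ are independent and uniform, given $z_{t-1}$ and $z_{t+1}$. By (7), each ratio averages to one, so $\mathbb E[\Lambda_w\Lambda_{w'}]=1$.
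- If $w_t=w_t'$, average first over $z_{t+1}$ and then over $S_w$. Since $f^2\le4$ and $g^2$ has mean $5/2$, we get $\mathbb E[\Lambda_w^2]\le(1+90\alpha^2)^2\le1+270\alpha^2$.

For one unconditioned trajectory of agent 1, it follows that

$$
\mathbb E_{\mathbf Q}[\Lambda_w\Lambda_{w'}]\le1+512\eta\nu'\cdot\frac{3\epsilon}{H-2}\cdot270\alpha^2\sum_{h=2}^{H-1}\mathbf 1[w_h=w_h'].
$$

Because $n\le2c_0X$ and $H\le3(H-2)$, the coefficient of the sum, multiplied by $n/2$, is at most $\frac14\ln M$. Averaging over independent $w$ and $w'$ gives

$$
1+\chi^2(\mathbf P_\theta\,\|\,\mathbf Q)=\mathbb E_{w,w'}\big(\mathbb E_{\mathbf Q}[\Lambda_w\Lambda_{w'}]\big)^{n/2}\le\big(1+4^{-k}M^{1/4}\big)^{H-2}\le\exp\big(960M^{-1/4}\big).
$$

The last step uses $4^k\ge M/960$ and $H\le\sqrt M$. For $M\ge M_0$, we get $\chi^2\le0.01$, so $\mathrm{TV}(\mathbf P_\theta,\mathbf Q)\le\frac12\sqrt{\chi^2}\le0.05$ for both values of $\theta$. ∎

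**Proof of Theorem 3.3.** By Lemmas C.6 and C.7, any learner's probabilities of success under $\mathbf P_0$ and $\mathbf P_1$ sum to at most $1.1$. For some $\theta$ and some fixed keys, the learner therefore fails with probability at least $0.45$. By Lemma C.5, with probability at least $0.4$ it fails on data that satisfy the CRAFT conditions with $\nu=\nu'$. On such data, every state also has $n_s\ge\nu'n$. ∎
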